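# A short proof of asymptotic normality in the heteroscedastic linear quantile mixed model, under sharp design conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alcaraz, Durrieu and Poterie (2024) study a quantile mixed model with asymmetric Laplace errors, one scale parameter per individual, and Gaussian random intercepts of known covariance. Their main theorem states that the maximum likelihood estimator is asymptotically normal at rate $\sqrt N$, where $N$ is the number of measurements and the number of individuals is fixed. We give a short proof, based on convexity and the central limit theorem, that never differentiates the likelihood.

The statement needs a repair, because one of its six assumptions is never satisfied. We discard that assumption, keep the other five, and prove the conclusion under two design conditions: each individual has a positive limiting share of the measurements, and the pooled within-individual covariance of the covariates is nonsingular in the limit. Both conditions are shown to be necessary for the conclusion to hold throughout the interior of the parameter space.

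**Keywords:** Asymmetric Laplace Distribution, Linear Quantile Mixed Models, Asymptotic Normality, Convexity

## 1 Introduction

In this article, we give an elementary proof of the asymptotic normality asserted in Theorem 1 of Alcaraz et al. (2024), for every design in which that conclusion is valid. The idea is to split the marginal likelihood into two factors. The first is explicit and involves only the scale parameters. The second is uniformly close to a Gaussian curve in the regression parameter. A maximizer of the product must nearly maximize each factor, and this identifies its limit law.

Quantile regression goes back to Koenker and Bassett (1978), and was adapted to longitudinal data by Koenker (2004). Geraci and Bottai (2007, 2014) combined random effects with the asymmetric Laplace likelihood, and Weidenhammer (2017) studied the asymptotics of their estimator.

Alcaraz et al. (2024) give each individual its own scale and keep the number of individuals fixed. Their argument, the only earlier one we know of for this theorem, follows Weidenhammer in checking the conditions of Weiss (1971, 1973). It computes three blocks of second derivatives, treats a five-term remainder for each block, and refers to Weidenhammer's thesis for positive definiteness. It concerns a sequence of roots of the likelihood equation. The proof below needs none of these steps and applies to the global maximizer.

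Our method is closest to that of Pollard (1991) and Hjort and Pollard (1993). In particular, the use of convexity to dominate an integrated likelihood comes from the proof of Theorem 4.2 in the latter paper. We expand the quantile loss with the identity of Knight (1998). Nava and Sigrist (2026) justify a Laplace approximation for asymmetric Laplace mixed models at fixed regression and scale parameters, assuming a local expansion and a separation condition. Locating the maximizer requires control over all values of these parameters, which we obtain directly. For related work on linear mixed models, see Chang et al. (2021) on a fixed number of clusters, and Lyu and Welsh (2021) on within-cluster and between-cluster covariates.

Section 2.1 recalls the model, Section 2.2 states the results and relates them to the original statement, and Section 2.3 contains all the proofs. Section 3 is a brief discussion.

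## 2 Model and estimation

### 2.1 The heteroscedastic quantile mixed model

There are $n$ individuals, with $n$ fixed. Individual $i$ is measured $n_i$ times, and $N=\sum_i n_i$. Fix $\tau\in(0,1)$, and put $\kappa=\tau(1-\tau)$ and $\rho(x)=x(\tau-\mathbb 1_{x<0})$. The observations are

$$Y_{ij}=X_{ij}^t\beta^0+\nu_i+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le n_i. \tag{1}$$

For each $i$, $(X_{ij})_{j\ge1}$ is a deterministic sequence in $\mathbb R^p$. The vector $\nu$ is centered Gaussian with known positive definite covariance, and $g$ denotes its density. The error $\epsilon_{ij}$ has the asymmetric Laplace density $f_i(x)=(\kappa/\sigma_i^0)\exp(-\rho(x)/\sigma_i^0)$.

The likelihood of $\theta=(\sigma,\beta)\in(0,\infty)^n\times\mathbb R^p$ is the continuous function

$$L(\theta)=\int_{\mathbb R^n}\prod_{i,j}\frac{\kappa}{\sigma_i}\exp\Big(-\frac{\rho(Y_{ij}-X_{ij}^t\beta-v_i)}{\sigma_i}\Big)\,g(v)\,dv. \tag{2}$$

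The parameter space $\Theta\subset(0,\infty)^n\times\mathbb R^p$ need not be bounded, closed or convex. We let $\hat\theta=(\hat\sigma,\hat\beta)$ be any statistic that maximizes $L$ over $\Theta$ whenever the maximum is attained.

### 2.2 Theoretical results

The assumptions of Alcaraz et al. (2024) are the following.

**A1.** Every $n_i$ tends to infinity. (They also require $n_i=O(N)$, which is automatic.)

**A2.** The true value $\theta^0=(\sigma^0,\beta^0)$ lies in $\operatorname{int}(\Theta)$.

**A3.** The errors $\epsilon_{ij}$ and the vector $\nu$ are mutually independent.

**A4.** For each $i$, $n_i^{-1}\sum_jX_{ij}\to c_i$.

**A5.** For each $i$, $n_i^{-1}\sum_jX_{ij}X_{ij}^t\to C_i$, with $C_i$ positive definite.

**A6.** The variables $\mathbb E[\epsilon_{ij}\mid Y]$ are independent of one another and of $\mathbb E[\nu\mid Y]$.

Their Theorem 1 concludes that $\sqrt N(\hat\theta-\theta^0)$ converges in law to $\mathcal N(0,B^{-1}(\theta^0))$ for a positive definite matrix $B(\theta^0)$.

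We do not use (A6). In its place we use two conditions on the design, where $V_i=C_i-c_ic_i^t$ is the limiting covariance of the covariates within individual $i$.

**D1.** For each $i$, $n_i/N\to\pi_i>0$.

**D2.** The matrix $\sum_iV_i$ is positive definite.

The individual matrices $V_i$ are allowed to be singular.

**Theorem 1.** *Assume (A1) to (A5), (D1) and (D2). Then $L$ attains its maximum over $\Theta$ with probability tending to one, and*

$$\sqrt N(\hat\theta-\theta^0)\xrightarrow{\mathcal D}\mathcal N\big(0,B^{-1}(\theta^0)\big), \tag{3}$$

*where $B(\theta^0)$ is the positive definite matrix*

$$B(\theta^0)=\begin{pmatrix}\operatorname{diag}\big(\pi_i/(\sigma_i^0)^2\big)&0\\0&W\end{pmatrix},\qquad W=\kappa\sum_{i=1}^n\frac{\pi_i}{(\sigma_i^0)^2}V_i. \tag{4}$$

The next two results show that the change of assumptions loses nothing. Neither is used in the proof of Theorem 1.

**Theorem 2.** *Assume (A1) and (A3) to (A5), and let $\operatorname{int}(\Theta)$ be nonempty. If (3) holds at every $\theta^0\in\operatorname{int}(\Theta)$ with some positive definite $B(\theta^0)$, then (D1) and (D2) hold.*

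**Proposition 3.** *Under (A3), assumption (A6) fails for every design, sample size and parameter value.*

Read literally, the original theorem is therefore true only because it has no instance. With (A6) simply deleted it would be false: the design $p=1$, $X_{ij}=1$ satisfies (A4) and (A5) but not (D2). Theorem 1 covers exactly the designs for which the asserted conclusion holds throughout $\operatorname{int}(\Theta)$.

### 2.3 Proofs

We begin with an analogue, for the quantile loss, of the degrees-of-freedom formula of least squares. The device of integrating a dilation inequality is familiar from the study of log-concave densities; see Bobkov and Madiman (2011).

**Lemma 4.** *Let $\xi\in\mathbb R^m$ have independent coordinates with density $\kappa e^{-\rho}$, and let $E$ be a subspace of dimension $d<m$. Put $T(x)=\sum_j\rho(x_j)$ and $M(x)=\min_{y\in E}T(x+y)$. Then $\mathbb E[T(\xi)-M(\xi)]\le d$.*

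*Proof.* The value $M(\xi)$ depends only on the projection of $\xi$ on $E^\perp$, which has density $F(x)=\kappa^m\int_Ee^{-T(x+y)}dy$. Let $y_0$ attain $M(x)$, and let $\lambda>0$. Since $T$ is subadditive and positively homogeneous,

$$T\big((1+\lambda)x+\lambda y_0+y\big)\le T(x+y)+\lambda M(x).$$

Hence $F((1+\lambda)x)\ge e^{-\lambda M(x)}F(x)$. Integration over $E^\perp$ gives

$$(1+\lambda)^{-(m-d)}\ge\mathbb E\,e^{-\lambda M(\xi)}\ge1-\lambda\,\mathbb EM(\xi).$$

Letting $\lambda\downarrow0$ yields $\mathbb EM(\xi)\ge m-d$. Each $\rho(\xi_j)$ is standard exponential, so $\mathbb ET(\xi)=m$. $\square$

**Proof of Theorem 1.** Write $|\cdot|$ for the Euclidean norm, and $\|u\|_W^2=u^tWu$. The matrix $W$ is positive definite by (D1) and (D2). Put $\psi_{ij}=\tau-\mathbb 1_{\epsilon_{ij}<0}$, and define

$$\tilde\sigma_i=\frac1{n_i}\sum_j\rho(\epsilon_{ij}),\qquad \tilde u=\frac{W^{-1}}{\sqrt N}\sum_{i,j}\frac{\psi_{ij}}{\sigma_i^0}(X_{ij}-c_i).$$

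Given either sign of $\epsilon_{ij}$, the variable $\rho(\epsilon_{ij})$ is exponential with mean $\sigma_i^0$. It is thus independent of $\psi_{ij}$, which has mean $0$ and variance $\kappa$. Taking traces in (A5) shows that $|X_{ij}|^2/j\to0$, so $\max_{j\le n_i}|X_{ij}|=o(\sqrt N)$. The Lindeberg central limit theorem now gives

$$\big(\sqrt N(\tilde\sigma-\sigma^0),\,\tilde u\big)\xrightarrow{\mathcal D}\mathcal N\big(0,B^{-1}(\theta^0)\big).$$

With $\hat u=\sqrt N(\hat\beta-\beta^0)$, it remains to show that the maximum is attained with probability tending to one, and that

$$\sqrt N(\hat\sigma-\tilde\sigma)=o_P(1),\qquad \hat u-\tilde u=o_P(1). \tag{5}$$

#### Step 1. Factorization of the likelihood

In (2), substitute $\beta=\beta^0+u/\sqrt N$ and $v_i=\nu_i+(w_i-c_i^tu)/\sqrt N$. Set $h=(u,w)$ and $z_{ij}=(X_{ij}-c_i,\,e_i)/\sqrt N$, where $e_i$ is the $i$-th basis vector of $\mathbb R^n$. The residuals become $\epsilon_{ij}-z_{ij}^th$. Introduce the convex functions

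$$D_i(h)=\sum_j\big[\rho(\epsilon_{ij}-z_{ij}^th)-\rho(\epsilon_{ij})\big],\qquad k(x)=x-1-\log x\ge0.$$

Up to a positive factor free of $\theta$, the likelihood equals $e^{-K(\sigma)}H(\sigma,u)$, where

$$K(\sigma)=\sum_in_i\,k(\tilde\sigma_i/\sigma_i),\qquad H(\sigma,u)=\int_{\mathbb R^n}\exp\Big(-\sum_i\frac{D_i(u,w)}{\sigma_i}\Big)g(v)\,dw.$$

#### Step 2. Local expansion

Integrating the derivative of $\rho$ gives Knight's identity:

$$D_i(h)=-\sum_j\psi_{ij}z_{ij}^th+R_i(h),\qquad R_i(h)=\sum_j\int_0^{z_{ij}^th}\big(\mathbb 1_{\epsilon_{ij}<s}-\mathbb 1_{\epsilon_{ij}<0}\big)\,ds.$$

We have $\max_j|z_{ij}|\to0$ and $\sum_j|z_{ij}|^2=O(1)$. In particular $\sum_j\psi_{ij}z_{ij}=O_P(1)$. For fixed $h$, continuity of $f_i$ gives

$$\mathbb ER_i(h)=\Big(\frac{f_i(0)}2+o(1)\Big)\sum_j(z_{ij}^th)^2\longrightarrow q_i(h):=\frac{\kappa\pi_i}{2\sigma_i^0}\big(u^tV_iu+w_i^2\big).$$

The $j$-th term of $R_i(h)$ lies in $[0,|z_{ij}^th|]$, so $\operatorname{Var}R_i(h)\le\max_j|z_{ij}^th|\cdot\mathbb ER_i(h)\to0$.

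On the ball $|h|\le r$, the function $R_i$ has Lipschitz constant at most $\sum_j|z_{ij}|\mathbb 1_{|\epsilon_{ij}|\le r|z_{ij}|}$. The mean of this sum is at most $2rf_i(0)\sum_j|z_{ij}|^2=O(1)$. Passing to a finite net therefore shows that $R_i\to q_i$ in probability, uniformly on each ball.

Now complete the square in $u$. For any random sequence $\sigma$ tending to $\sigma^0$ in probability, we obtain

$$\sum_i\frac{D_i(h)}{\sigma_i}=\tfrac12\|u-\tilde u\|_W^2+Q(w)+o_P(1)\quad\text{uniformly on each ball}. \tag{6}$$

Here $Q(w)$ is $\frac\kappa2\sum_i\pi_iw_i^2/(\sigma_i^0)^2$ plus an affine function whose coefficients are $O_P(1)$ and do not depend on $\sigma$.

#### Step 3. A global lower bound

The vectors $(z_{ij}^th)_{j\le n_i}$ form a subspace of dimension at most $p+1$. Lemma 4, applied to $(\epsilon_{ij}/\sigma_i^0)_j$, shows that $\Gamma_0:=\max_i(-\inf D_i)\ge0$ has bounded mean.

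The quadratic form $\sum_iq_i$ is positive definite by (D1) and (D2). Given $\eta>0$, Step 2 therefore provides a radius $r$ such that, for large $N$, with probability at least $1-\eta$, we have $\sum_iD_i\ge r$ on the sphere $|h|=r$. On this event, convexity and $D_i(0)=0$ give $\sum_iD_i(h)\ge|h|$ for $|h|\ge r$. Hence $\sum_iD_i(h)\ge|h|-r-n\Gamma_0$ for all $h$.

It follows that $\Gamma:=\max\{\Gamma_0,\ \sup_h(|h|-\sum_iD_i(h))\}$ is $O_P(1)$. The functions $D_i+\Gamma$ are nonnegative and their sum is at least $|h|$. Writing $\bar\sigma=\max_i\sigma_i$, we conclude that

$$\sum_i\frac{D_i(h)}{\sigma_i}\ge\frac{|h|}{\bar\sigma}-\Gamma\sum_i\frac1{\sigma_i}\qquad\text{for all }h\text{ and all }\sigma. \tag{7}$$

#### Step 4. Integration of the random effects

Let $A=g(\nu)\int e^{-Q(w)}dw$, so that $\log A=O_P(1)$. We claim that, for any random sequence $\sigma$ tending to $\sigma^0$ in probability,

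$$\sup_{u\in\mathbb R^p}\Big|\frac{H(\sigma,u)}A-e^{-\frac12\|u-\tilde u\|_W^2}\Big|=o_P(1). \tag{8}$$

Compare the integrand of $H$ with $g(\nu)\exp(-\frac12\|u-\tilde u\|_W^2-Q(w))$. On a ball $|h|\le r$ they differ uniformly by $o_P(1)$, by (6) and the continuity of $g$.

For some constant $\gamma>0$, both are bounded everywhere by $O_P(1)e^{-2\gamma|h|}$. For the first this follows from (7) and the boundedness of $g$, and for the second from its Gaussian form. Outside the ball, $e^{-2\gamma|h|}\le e^{-\gamma r}e^{-\gamma|w|}$.

The two integrals over $w$ thus differ by at most $o_P(1)+O_P(1)e^{-\gamma r}$, uniformly in $u$, where the $O_P(1)$ factor does not depend on $r$. Letting $N\to\infty$ and then $r\to\infty$ proves (8).

#### Step 5. Location of the maximum

Since $K(\tilde\sigma)=0$, the points whose likelihood is at least that of $(\tilde\sigma,\tilde u)$ form the set

$$S=\big\{(\sigma,u)\in(0,\infty)^n\times\mathbb R^p:\ e^{-K(\sigma)}H(\sigma,u)\ge H(\tilde\sigma,\tilde u)\big\}.$$

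By (8), $H(\tilde\sigma,\tilde u)=A(1+o_P(1))$. Insert (7) in the definition of $H$, use $|h|\ge(|u|+|w|)/2$, and integrate over $w$. Uniformly on $S$, this gives

$$K(\sigma)+\frac{|u|}{2\bar\sigma}\le O_P(1)+n\log\bar\sigma+\Gamma\sum_i\frac1{\sigma_i}\le\Gamma'\Big(1+\frac{K(\sigma)}{\min_in_i}\Big),$$

with $\Gamma'=O_P(1)$ free of $(\sigma,u)$. The second inequality uses $-\log x\le1+k(x)$ and $x\le2+2k(x)$ at $x=\tilde\sigma_i/\sigma_i$. With probability tending to one, $\Gamma'\le\frac12\min_in_i$, and then

$$K(\sigma)+|u|/\bar\sigma\le2\Gamma'\quad\text{on }S.$$

The function $k$ vanishes only at $1$, and tends to infinity at $0$ and at $\infty$. So $S$ is compact on this event, $\sup_S|\sigma-\sigma^0|=o_P(1)$, and $\sup_S|u|=O_P(1)$.

By (A2), with probability tending to one, every point of $S$ corresponds to a parameter in $\Theta$. The maximum over $\Theta$ is then attained, and $(\hat\sigma,\hat u)\in S$. In particular $\hat\sigma\to\sigma^0$ in probability, so (8) applies to $\hat\sigma$. Dividing the inequality defining $S$ by $A$, we get

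$$\exp\Big(-K(\hat\sigma)-\tfrac12\|\hat u-\tilde u\|_W^2\Big)\ge1-o_P(1).$$

The nonnegative quantities $K(\hat\sigma)$ and $\|\hat u-\tilde u\|_W^2$ are therefore both $o_P(1)$. Since $k(x)\sim(x-1)^2/2$ as $x\to1$, this proves (5). $\square$

**Proof of Theorem 2.** Let $P_\theta$ be the law of $Y$ under $\theta$. Suppose that (D2) fails, or that some $n_i/N$ tends to $0$ along a subsequence, to which we then pass. We first find a vector $a$, of any prescribed length, such that

$$\|P_\theta-P_{\theta+a/\sqrt N}\|_{TV}\to0\quad\text{for every }\theta. \tag{9}$$

By Pinsker's inequality $\|P-P'\|_{TV}^2\le\frac12\mathrm{KL}(P,P')$, it suffices to produce the change of parameter by a change in the law of $(\nu,\epsilon)$ whose Kullback–Leibler divergence tends to $0$.

- If $n_i/N\to0$, take $a$ in the positive $\sigma_i$ direction. The divergence is $n_i\,k\big(\sigma_i/(\sigma_i+|a|/\sqrt N)\big)=O(n_i/N)$.
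- If (D2) fails, take $a=(0,b)$ with $b^tV_ib=0$ for all $i$. Shift $\nu_i$ by $c_i^tb/\sqrt N$, and $\epsilon_{ij}$ by $s_{ij}=(X_{ij}-c_i)^tb/\sqrt N$. The Gaussian shift contributes $O(1/N)$. By Knight's identity, the other shifts contribute
$$\sum_{i,j}\frac{\mathbb E[\rho(\epsilon_{ij}-s_{ij})-\rho(\epsilon_{ij})]}{\sigma_i}\le\sum_{i,j}\frac{\kappa s_{ij}^2}{2\sigma_i^2}\to0.$$

Fix a ball $U\subset\operatorname{int}(\Theta)$ and put $p_N(\theta)=P_\theta(\sqrt N|\hat\theta-\theta|<r)$. By (3) and dominated convergence, we can choose $r$ so that the average of $p_N$ over $U$ tends to a limit $\ell>1/2$. Take $|a|=2r$. The events defining $p_N(\theta)$ and $p_N(\theta+a/\sqrt N)$ are then disjoint, so

$$p_N(\theta)+p_N(\theta+a/\sqrt N)\le1+\|P_\theta-P_{\theta+a/\sqrt N}\|_{TV}.$$

Average this over $U$. As $0\le p_N\le1$, the translation by $a/\sqrt N$ changes the average by $o(1)$. By (9) and dominated convergence, $2\ell\le1$, a contradiction.

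Thus (D2) holds and $\liminf n_i/N>0$ for every $i$. Along any subsequence on which all the ratios $n_i/N$ converge, say to $\pi_i$, Theorem 1 gives $(\sigma_i^0)^2/\pi_i=(B^{-1}(\theta^0))_{ii}$. The limits do not depend on the subsequence, which proves (D1). $\square$

**Proof of Proposition 3.** By (1), $\epsilon_{ij}+\nu_i$ is a function of $Y$. Hence $\operatorname{Cov}(\epsilon_{ij},\nu_i\mid Y)=-\operatorname{Var}(\nu_i\mid Y)$. Since $\operatorname{Cov}(\epsilon_{ij},\nu_i)=0$, the law of total covariance gives

$$\operatorname{Cov}\big(\mathbb E[\epsilon_{ij}\mid Y],\,\mathbb E[\nu_i\mid Y]\big)=\mathbb E\operatorname{Var}(\nu_i\mid Y).$$

The right side is positive, because the conditional law of $\nu$ given $Y$ has a density. This contradicts (A6). $\square$

## 3 Discussion

The proof of Theorem 1 uses only that $g$ is positive, bounded and continuous, and the limit (4) does not involve the covariance of the random effects.

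Formula (4) differs from the matrix displayed in the proof of Alcaraz et al. (2024). Their regression block is

$$\sum_i\frac{\mathbb E\big[\mathbb P(\epsilon_{i1}\le0\mid Y)^2\big]-\tau}{(\sigma_i^0)^2}\,C_i.$$

The expectation is at most $\mathbb P(\epsilon_{i1}\le0)=\tau$, so this block is negative semidefinite and cannot be the right one.

Condition (D2) fails when the covariates include an intercept, or any variable that is constant within each individual. By Theorem 2, the conclusion for the full parameter vector cannot then hold throughout $\operatorname{int}(\Theta)$. This is consistent with the simulations of Alcaraz et al. (2024), in which the intercept is the one coefficient reported not to fit the predicted law. The penalized estimators of their second theorem are not treated here.
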